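# A short error analysis for the output weights of Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Echo State Networks, least squares, pseudoinverse, perturbation theory

This article revisits the first order formula of Strauß, Wustlich and Labahn for output weights trained on noisy states. The formula cannot be proved as stated, since it fails for every rank deficient state matrix and every nonzero target. In the remaining case of full column rank, we prove it in a few lines without inverting any perturbed matrix. One further elimination step gives a corrected theorem which, like the original, assumes nothing about ranks. The error bound on which those authors base their reservoir design remains valid.

## 1. Introduction

An *Echo State Network* (ESN, see Jaeger (2001)) is trained by a linear regression on the states of a fixed recurrent reservoir. Noise in these states therefore passes into the output weights. The main theorem of Strauß et al. (2012), their Theorem 4, describes this effect to first order for state matrices of any rank. It is the basis of their preference for well conditioned reservoirs.

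Their argument uses a singular value decomposition, a Neumann series for pseudoinverses, and a splitting of the normal equations into four systems. The splitting is not valid, and we show that the statement itself is false whenever the state matrix has a nontrivial kernel and the target is nonzero. So we prove the statement where it is true, and we prove a corrected statement under the original hypotheses.

The classical approaches to such formulas differentiate the normal equations or use the decomposition of Wedin (1973). Both need control of an inverse or pseudoinverse formed from the *noisy* matrix, and this control is lost when the rank increases. We work with the noisy residual instead. It is never longer than the target vector, whatever happens to the rank.

Section 2 fixes the notation and recalls the formula. Section 3 derives the identity on which the proofs rest and compares it with earlier work. Section 4 states the results, and section 5 illustrates them by small examples. The remaining proofs are in the appendix.

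## 2. Echo State Networks

Only the training step of an ESN matters here. The rows of $S\in\mathbb R^{\theta\times N}$ are the exact states of $N$ neurons at $\theta$ time steps, and $t\in\mathbb R^\theta$ contains the targets. No structure of $S$ is assumed. We write

- $E$ for the noise, $\widehat S=S+E$ for the noisy states, and $\varepsilon=\|E\|$,
- $w=S^+t$ for the exact output weights and $r=t-Sw$ for their residual,
- $\widehat w$ for any minimizer of $\|\widehat Sx-t\|$, with $\widehat r=t-\widehat S\widehat w$ and $\Delta w=\widehat w-w$,
- $Q=I-S^+S$ for the orthogonal projector onto $\ker S$.

Norms are Euclidean or spectral. The symbol $O(\cdot)$ refers to $\varepsilon\to0$, with constants depending only on $S$ and $t$ unless stated otherwise.

We use only basic properties of the pseudoinverse. For any real matrix $X$, the products $XX^+$ and $X^+X$ are the orthogonal projectors onto $\operatorname{range}X$ and $(\ker X)^\perp$, and $X^+=(X^TX)^+X^T$. Moreover, $\widehat r$ is the orthogonal projection of $t$ onto $(\operatorname{range}\widehat S)^\perp$. Hence it is the same for all minimizers, and

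$$\widehat S^T\widehat r=0,\qquad \|\widehat r\|\le\|t\|. \tag{1}$$

In the notation of Strauß et al. (2012), we have $E=\Delta S$, $w=(w^{out})^T$, $Q=VJ_lV^*$ and $I-Q=VJ_uV^*$. After transposition, their theorem reads as follows.

**Claim 1** (Strauß et al. (2012), Theorem 4). For sufficiently small $\varepsilon$, a first order approximation of $\Delta w$ is

$$f:=(S^TS)^+E^Tr-S^+Ew+\Big[(S^TEQ)^+(I-Q)\widehat S^Tt+(QE^TS)^+QE^Tt\Big]. \tag{2}$$

We take this to mean $\Delta w=f+O(\varepsilon^2)$. Our counterexamples also exclude the much weaker reading $\Delta w-f\to0$. The bracket vanishes if $\operatorname{rank}S=N$, because then $Q=0$.

## 3. Construction

### 3.1. An exact identity

We apply the pseudoinverse of the exact matrix to the noisy training equation.

**Lemma 2.** For every $E$ and every minimizer $\widehat w$,

$$(I+S^+E)\,\widehat w=w+(S^TS)^+E^T\widehat r+Q\widehat w. \tag{3}$$

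*Proof.* By (1), $S^T\widehat r=-E^T\widehat r$, so $S^+\widehat r=-(S^TS)^+E^T\widehat r$. Now multiply $\widehat S\widehat w=t-\widehat r$ by $S^+$ and use $S^+\widehat S=I+S^+E-Q$. $\square$

This is the only preparation needed for full column rank.

### 3.2. Noise on the kernel

If $Q\neq0$, we also have to determine the last term of (3). Assume $\|S^+\|\varepsilon\le\frac12$. Then $\|(I+S^+E)x\|\ge\frac12\|x\|$ for all $x$, so we may define

$$Z:=(I+S^+E)^{-1}Q,\qquad C:=\widehat SZ. \tag{4}$$

By definition,

$$\|Z\|\le2,\qquad ZQ=Z,\qquad Z=Q-S^+EZ. \tag{5}$$

Thus $Z$ tilts the kernel of $S$ slightly. The next lemma shows that the noisy outputs of the tilted directions are orthogonal to all outputs of the exact network.

**Lemma 3.** We have $C=(I-SS^+)EZ$ and $C^+S=0$. Every $k\in\ker\widehat S$ satisfies $k=Zk$.

*Proof.* By (5), $SZ=-SS^+EZ$, and adding $EZ$ gives the formula for $C$. Hence $C^TS=0$, and so $C^+S=0$. If $\widehat Sk=0$, then $(I+S^+E)k=S^+\widehat Sk+Qk=Qk$. $\square$

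### 3.3. Related publications

For full column rank, the first order analysis goes back to Golub and Wilkinson (1966). The usual textbook proof shows that the perturbed normal equations have a smooth solution, differentiates them and applies Taylor's theorem (Golub and Van Loan (2013), section 5.3). The case $Q=0$ of (3) is also known. It is obtained from the augmented least squares system in the componentwise analysis of Björck (1991), see also Higham (2002), chapter 20. We claim no novelty for that identity or for the full rank formula. These arguments are already short, and our saving in this case is modest: we need neither smoothness of matrix inversion nor the augmented system.

For perturbations that preserve a deficient rank, the correct formula is due to Wedin (1973) and Golub and Pereyra (1973). Stewart (1977) surveys this theory, and a recent use with a quantitative remainder is in the appendix of Huang (2026). The standard proof decomposes $\widehat S^+-S^+$ into three terms and bounds $\widehat S^+$ by perturbation theory for singular values. We recover the formula in Corollary 7(a) without either step.

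Increasing rank has been treated by Laurent series along analytic families (see Filar et al. (2008)) and by exact formulas for pseudoinverses (Riedel (1992), Castro-González et al. (2015)). The last article is the closest to our general theorem. It expresses the pseudoinverse of a block matrix through a Schur complement and two auxiliary inverses. Its formula applies to $\widehat S$ in the singular vector bases of $S$, where the only possibly nonzero block of $C$ is that Schur complement. Our proof needs no formula for $\widehat S^+$.

The matrix $(I+S^+E)^{-1}$ and its action on $\ker S$ are standard in the theory of stable perturbations (Chen and Xue (1997)). Removing a group of regressors by projection is the idea of Frisch and Waugh (1933). Our contribution is to combine these devices with the bound (1), so that one short argument covers all ranks. None of the results cited in this subsection is used in the proofs.

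## 4. Estimation of errors

We first decide when Claim 1 holds. For $t=0$, the vectors $w$, $f$ and the minimizer of least norm all vanish, so there is nothing to prove. All proofs for this section are in the appendix.

**Theorem 4** (Range of validity of Claim 1).

(a) If $\operatorname{rank}S=N$, then $\Delta w=f+O(\varepsilon^2)$, that is,

$$\Delta w=(S^TS)^+E^Tr-S^+Ew+O(\varepsilon^2). \tag{6}$$

(b) If $\operatorname{rank}S<N$ and $t\ne0$, then for every $\varepsilon>0$ there is an $E$ of norm $\varepsilon$ such that every minimizer satisfies

$$\|\Delta w-f\|\ge\frac{\|t\|}{\|S\|+\varepsilon}.$$

Let $\operatorname{rank}S=N$ and $w\neq0$. Taking norms in (6) and using $\|Sw\|\le\|S\|\|w\|$ gives

$$\frac{\|\Delta w\|}{\|w\|}\le\frac{\varepsilon}{\|S\|}\left(\frac{\|r\|}{\|Sw\|}\operatorname{cond}(S)^2+\operatorname{cond}(S)\right)+O(\varepsilon^2), \tag{7}$$

where $\operatorname{cond}(S)=\|S\|\|S^+\|$. This is the estimate (24) of Strauß et al. (2012), which they state for full rank only. It is therefore unaffected by part (b).

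**Remark 5.** The error in the original proof is the passage from its equation (40) to (41)–(44). There the four blocks of one linear system are treated as four separate systems, whose solutions are later added. In general the sum does not solve the original system.

The next theorem replaces the bracket in (2). It restricts neither the rank of $S$ nor that of $\widehat S$.

**Theorem 6** (Approximation of $\Delta w$ for arbitrary rank). Let $\|S^+\|\varepsilon\le\frac12$, let $Z$ and $C$ be as in (4), and put

$$d:=(S^TS)^+E^T(I-CC^+)\,r-S^+Ew.$$

There is a vector $p=w+d+O(\varepsilon^2)$ such that the minimizers are exactly the vectors

$$\widehat w=p+ZC^+(r-Ep)+k,\qquad k\in\ker\widehat S. \tag{8}$$

In particular,

$$\Delta w=d+ZC^+\big(r-E(w+d)\big)+k+O\big(\varepsilon^2+\varepsilon^3\|C^+\|\big). \tag{9}$$

The vector $k$ only expresses that the minimizer need not be unique. The remainder in $p$ is uniform in $E$, even where the rank jumps. For $\operatorname{rank}S=N$, the quantities $Z$, $C$ and $k$ vanish and (9) is Claim 1. Two further cases have a purely quadratic remainder.

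**Corollary 7.**

(a) If $\operatorname{rank}\widehat S=\operatorname{rank}S$ and $\widehat w$ is the minimizer of least norm, then

$$\Delta w=(S^TS)^+E^Tr-S^+Ew+QE^T(S^+)^Tw+O(\varepsilon^2).$$

(b) Let $E=\varepsilon D$, where $D$ is fixed, $\|D\|=1$, and $(I-SS^+)D$ is injective on $\ker S$. Then for small $\varepsilon>0$ the minimizer is unique, and

$$\Delta w=d+ZC^+\big(r-E(w+d)\big)+O(\varepsilon^2),$$

with a constant that also depends on $D$.

With $s=\operatorname{rank}S$, the hypothesis of (b) says that a $(\theta-s)\times(N-s)$ block of $D$, in suitable orthonormal bases, has full column rank. For $\theta\ge N$, this holds for almost every direction $D$.

## 5. Examples

Consider two time steps and two neurons, the second of which is silent:

$$S=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad t=\begin{pmatrix}1\\1\end{pmatrix}.$$

Then $w=e_1$ and $r=e_2$, where $e_1,e_2$ are the standard unit vectors. Table 1 compares the predictions for three perturbations.

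| $E$ | true $\Delta w$ | Claim 1 | corrected prediction |
|---|---|---|---|
| $\varepsilon e_1e_2^T$ | $\frac{1}{1+\varepsilon^2}(-\varepsilon^2,\varepsilon)$ | $(1,1/\varepsilon)$ | $(0,\varepsilon)$ |
| $\varepsilon e_2e_2^T$ | $(0,1/\varepsilon)$ | $(0,0)$ | $(0,1/\varepsilon)$ |
| $\varepsilon(e_1e_2^T+e_2e_1^T)$ | $\frac{1-\varepsilon}{\varepsilon^2}(\varepsilon,-1)$ | $(1+\varepsilon)(1,1/\varepsilon)$ | $\frac{1-\varepsilon}{\varepsilon^2}(\varepsilon,-1)$ |

Table 1: Exact values for the minimizer of least norm. The last column uses Corollary 7(a), Corollary 7(b) and equation (9), respectively.

The first row shows that Claim 1 is not saved by assuming that the noise preserves the rank. The second shows that it is not saved by assuming a unique minimizer or by measuring the relative error. In the third row the weights grow like $\varepsilon^{-2}$, and (9) still reproduces them.

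## 6. Conclusions and outlook

We have obtained three results on the formula of Strauß et al. (2012):

- For full column rank it follows from the identity (3) and the bound $\|\widehat r\|\le\|t\|$.
- For every other state matrix and every nonzero target it is false.
- A corrected formula holds for all ranks. Its proof needs no singular value decomposition, series, derivative or estimate of $\widehat S^+$.

Two questions lie outside this article.

**Random noise.** For a rank deficient reservoir, the amplification of noise in (8) comes from $C^+$. Its distribution under noise that has passed through the reservoir dynamics would be useful for comparing reservoir designs.

**Regularization.** Ridge regression is a least squares problem of full column rank, so Theorem 4(a) applies to it for a fixed penalty. We have not treated penalties that tend to zero together with the noise.

## References

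Björck, Å. (1991). Component-wise perturbation analysis and error bounds for linear least squares solutions. *BIT*, 31:238–244.

Castro-González, N., Martínez-Serrano, M. F., and Robles, J. (2015). Expressions for the Moore–Penrose inverse of block matrices involving the Schur complement. *Linear Algebra and its Applications*, 471:353–368.

Chen, G. and Xue, Y. (1997). Perturbation analysis for the operator equation $Tx=b$ in Banach spaces. *Journal of Mathematical Analysis and Applications*, 212:107–125.

Filar, J. A., Hudson, I., Mathew, T., and Sinha, B. (2008). Analytic perturbations and systematic bias in statistical modeling and inference. *IMS Collections*, 1:17–34.

Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. *Econometrica*, 1:387–401.

Golub, G. H. and Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM Journal on Numerical Analysis*, 10:413–432.

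Golub, G. H. and Van Loan, C. F. (2013). *Matrix Computations*. Johns Hopkins University Press, fourth edition.

Golub, G. H. and Wilkinson, J. H. (1966). Note on the iterative refinement of least squares solution. *Numerische Mathematik*, 9:139–148.

Higham, N. J. (2002). *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition.

Huang, L. (2026). Revisiting CUR perturbation analysis: A local tangent-space expansion. arXiv:2605.13437.

Jaeger, H. (2001). The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, German National Research Center for Information Technology.

Riedel, K. S. (1992). A Sherman–Morrison–Woodbury identity for rank augmenting matrices with application to centering. *SIAM Journal on Matrix Analysis and Applications*, 13:659–662.

Stewart, G. W. (1977). On the perturbation of pseudo-inverses, projections and linear least squares problems. *SIAM Review*, 19:634–662.

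Strauß, T., Wustlich, W., and Labahn, R. (2012). Design strategies for weight matrices of Echo State Networks. Manuscript of January 20, 2012, University of Rostock. All our comments refer to this version.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13:217–232.

## A. Appendix

*Proof of Theorem 4(a).* Let $\|S^+\|\varepsilon\le\frac12$. Since $Q=0$, Lemma 2 reads

$$\Delta w=(S^TS)^+E^T\widehat r-S^+E\widehat w. \tag{10}$$

With $\|\widehat r\|\le\|t\|$ and $\widehat w=w+\Delta w$, this gives $\|\Delta w\|\le O(\varepsilon)+\frac12\|\Delta w\|$. Hence $\Delta w=O(\varepsilon)$, and also $\widehat r-r=-\widehat S\Delta w-Ew=O(\varepsilon)$. Replacing $\widehat w,\widehat r$ by $w,r$ therefore changes the right side of (10) by $O(\varepsilon^2)$. $\square$

*Proof of Theorem 4(b).* Choose a unit vector $v\in\ker S$ and put $E=\delta\,tv^T$ with $\delta=\varepsilon/\|t\|$. Let $g=S^Tt$. Both $g$ and $w$ are orthogonal to $v$, so in particular $Ew=0$.

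Since $\widehat Sv=\delta t$, every minimizer satisfies $\widehat S\widehat w=t$. Thus $\widehat S\Delta w=r$, and

$$t^T\widehat S\Delta w=\|r\|^2\le\|t\|^2.$$

The two terms of (2) outside the bracket vanish, because $(S^TS)^+v=0$ and $Ew=0$. For the bracket we have

$$S^TEQ=\delta gv^T,\qquad QE^Tt=\delta\|t\|^2v,\qquad \widehat S^Tt=g+\delta\|t\|^2v.$$

If $g=0$, then $f=0$ and $r=t$. If $g\ne0$, then $(\delta gv^T)^+=vg^T/(\delta\|g\|^2)$, so

$$f=\frac v\delta+\frac{\|t\|^2}{\|g\|^2}\,g,\qquad t^T\widehat Sf=2\|t\|^2.$$

In both cases $|t^T\widehat S(\Delta w-f)|\ge\|t\|^2$. The assertion follows from $\|\widehat S^Tt\|\le(\|S\|+\varepsilon)\|t\|$. $\square$

*Proof of Theorem 6.* Put $p:=(I+S^+E)^{-1}\big(w+(S^TS)^+E^T\widehat r\big)$, which does not depend on the minimizer. Lemma 2 and this definition give

$$\widehat w=p+Z\widehat w, \tag{11}$$

$$p-w=(S^TS)^+E^T\widehat r-S^+Ep. \tag{12}$$

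By (1) and (12), $\|p-w\|\le O(\varepsilon)+\frac12\|p-w\|$. Hence $p=w+O(\varepsilon)$ and $t-\widehat Sp=r+O(\varepsilon)$.

Multiplying (11) by $\widehat S$ gives $t-\widehat Sp=C\widehat w+\widehat r$. Here $\widehat r$ is orthogonal to $\operatorname{range}C\subseteq\operatorname{range}\widehat S$. The two summands are therefore the orthogonal projections

$$\widehat r=(I-CC^+)(t-\widehat Sp),\qquad C\widehat w=CC^+(t-\widehat Sp). \tag{13}$$

An orthogonal projector has norm at most 1, so the first equation yields $\widehat r=(I-CC^+)r+O(\varepsilon)$. Inserting this and $p=w+O(\varepsilon)$ into the right side of (12) gives $p=w+d+O(\varepsilon^2)$.

The second equation says that $k:=Z\widehat w-ZC^+(t-\widehat Sp)$ lies in $\ker\widehat S$. Since $C^+S=0$, we have $C^+(t-\widehat Sp)=C^+(r-Ep)$, and (11) becomes (8). Conversely, adding an element of $\ker\widehat S$ to a minimizer gives a minimizer. Finally, (9) follows by inserting the expansion of $p$ into (8), because $\|ZC^+E\|\le2\varepsilon\|C^+\|$. $\square$

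*Proof of Corollary 7.* (a) By Lemma 3, $\ker\widehat S\subseteq\operatorname{range}Z$. Both spaces have dimension $N-\operatorname{rank}S$, so they coincide and $C=0$. By (11), $p$ is then a minimizer as well, whence $\|\widehat w\|\le\|p\|=O(1)$.

The minimizer of least norm is orthogonal to $\ker\widehat S$, that is, $Z^T\widehat w=0$. By (5), this means $Q\widehat w=Z^TE^T(S^+)^T\widehat w$, and so

$$Z\widehat w=ZQ\widehat w=ZZ^TE^T(S^+)^T\widehat w.$$

The right side is $O(\varepsilon)$, so (11) gives $\widehat w=w+O(\varepsilon)$. As $ZZ^T=Q+O(\varepsilon)$, it follows that $Z\widehat w=QE^T(S^+)^Tw+O(\varepsilon^2)$. Insert this and $p=w+d+O(\varepsilon^2)$ into (11).

(b) Choose $c>0$ with $\|(I-SS^+)Dv\|\ge c\|v\|$ for all $v\in\ker S$. By Lemma 3 and (5), for such $v$ and small $\varepsilon$,

$$\|Cv\|\ge\varepsilon\big(c-2\|S^+\|\varepsilon\big)\|v\|\ge\tfrac12c\,\varepsilon\|v\|.$$

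Since $C=CQ$ vanishes on $(\ker S)^\perp$, we obtain $\|C^+\|\le2/(c\varepsilon)$. The remainder in (9) is thus $O(\varepsilon^2)$.

If $k\in\ker\widehat S$, then $k=ZQk$ by Lemma 3 and (5), so $CQk=\widehat Sk=0$. The last display forces $Qk=0$, and hence $k=0$. $\square$
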